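# An Approximate Proximal Point Algorithm with Optimal Limiting Error for Discretized Maximal Monotone Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent proximal point algorithms are expected to stay reliable when an infinite-dimensional problem is discretized. This paper determines how much of this reliability is attainable when no estimate of the discretization error is available. We give an algorithm that works on any consistent discretization of a solvable maximal monotone inclusion. If the distance from the anchor to the solution set is known to lie in $[r,R]$, it returns $m$ points per mesh, the best of which has limiting error at most $\frac12\sqrt{(R^2-r^2)/m}$. No deterministic method using finite-dimensional Galerkin data can guarantee less, even for positive definite linear equations. We also treat box constrained control problems with a known compact positive definite quadratic part, a convex Lipschitz control cost, and a linear term in $L^2$ observed through finitely many moments at a time. Their optimal deterministic limiting error is exactly $\ell/(4\sqrt m)$, where $\ell$ is the length of the longest affine piece of the control cost. In particular, this class can be solved in norm if and only if the control cost is strictly convex.

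## 1. Introduction

Let $H$ be a real separable Hilbert space and let $T:H\to2^H$ be maximal monotone. We consider the problem of finding $z\in H$ with
$$0\in T(z).\tag{1.1}$$
Convex programs, monotone variational inequalities, and many control problems take this form; see [1].

The proximal point algorithm of Martinet [2], in the approximate form of Rockafellar [3], solves
$$u^k+e^k\in\tilde u^k+\beta_kT(\tilde u^k)\tag{1.2}$$
and sets $u^{k+1}=\tilde u^k$. It converges weakly under standard assumptions, but Güler [4] showed that it need not converge strongly. Averaging the iterates does not help [5]. Strong convergence can be restored by a projection step [6] or by an anchor $u$ [7]. Huang, Liu, and Gao [8] combined (1.2) with the anchored correction step
$$u^{k+1}=\lambda_ku+\delta_kP_C(u^k-\alpha_kd^k)+\gamma_k\tilde u^k,\qquad d^k=u^k-\tilde u^k+e^k,\quad \alpha_k=\frac{\langle u^k-\tilde u^k,d^k\rangle}{\|d^k\|^2}.\tag{1.3}$$

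The motivation given in [8], following [6], deserves a closer look. Computations are done in finite dimensions, and the infinite-dimensional theory is meant to make them robust under discretization. Yet the convergence theorems concern one fixed operator, whereas a computation sees only approximations $T_1,T_2,\dots$ of it. Can a solution of (1.1) be obtained in norm from these approximations alone? If not, how close to it can one get?

Several partial answers are known. Well-posed linear problems admit stable discretizations [9], and proximal methods can be coupled with discretizations whose errors are controlled in advance [10]. On the negative side, Seidman [11] showed that least squares projection may diverge, and Bakushinskii [12] excluded parameter choices that ignore the noise level. The first result concerns one method, and the second allows arbitrary perturbations of the data. Closest to our lower bounds is the work of Ben-Artzi et al. [13], who showed that general infinite linear systems cannot be solved from their matrix entries by a single limit. To our knowledge, the best attainable error has not been determined, nor has an obstruction been found for control problems whose operator is completely known.

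In this paper, we answer both questions for deterministic methods. A method may choose finite-dimensional subspaces adaptively, use the exact data on them, and return $m$ candidates at each stage.

1. For every consistent discretization, we reduce the computation of the solution nearest to $u$ to the computation of one number, its distance from $u$ (Theorem 3.6 and Corollary 3.7).
2. For continuous monotone equations in infinite dimensions with this distance in $[r,R]$, the optimal limiting error is $\frac12\sqrt{(R^2-r^2)/m}$. Without a bound on the distance, no method with fixed $m$ has a better worst-case relative error than returning the anchor (Theorem 4.2).
3. For the control problems (4.5), whose operator is known and whose discrete solutions always converge weakly, the optimal limiting error is $\ell/(4\sqrt m)$ (Theorem 4.6).

The paper is arranged as follows. Section 2 collects definitions and lemmas. Section 3 states and analyzes the algorithm. Section 4 applies it and proves the matching lower bounds. Section 5 gives examples, and Section 6 concludes.

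Throughout, $T^{-1}0\neq\emptyset$, the anchor $u$ is fixed, and
$$z=P_{T^{-1}0}(u),\qquad \rho=\|z-u\|^2.$$

## 2. Preliminaries

We write $G(T)$ for the graph of $T$, $P_C$ for the projection onto a closed convex set $C$, and $|I|$ for the length of an interval. A bounded self-adjoint operator $A$ is called *positive definite* if $\langle Ax,x\rangle>0$ for $x\ne0$. It need not be coercive.

**Definition 2.1.** A *consistent discretization* of $T$ consists of finite-dimensional subspaces $H_n\ni u$ and maximal monotone operators $T_n:H_n\to2^{H_n}$ such that every $(x,v)\in G(T)$ is the strong limit of points $(x_n,v_n)\in G(T_n)$.

**Definition 2.2.** Suppose that each problem of a class supplies certain data on each finite-dimensional subspace of $H$. A *method with $m$ outputs* does the following for $n=1,2,\dots$.

(i) It chooses a finite-dimensional subspace $V_n$ as a function of the earlier data and receives the data on $V_n$.

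(ii) It returns a nonempty set $S_n\subset H$ of at most $m$ points as a function of all data received so far.

These functions are arbitrary and are taken to be defined for all data. The *limiting error* on a problem is $\limsup_n\operatorname{dist}(z,S_n)$. The *optimal limiting error* of the class is the infimum, over all methods, of the supremum of this quantity over the class.

For $m=1$, zero limiting error means strong convergence to $z$.

**Lemma 2.3** (Lyapunov; see [14, Theorem 5.5]). *Let $\Omega\subset\mathbb R^q$ be measurable, let $\mathcal F\subset L^1(\Omega)$ be finite, and let $0<\theta\le\frac12$. There are disjoint measurable sets $E^+,E^-\subset\Omega$ such that $\int_{E^\pm}\psi=\theta\int_\Omega\psi$ for all $\psi\in\mathcal F$.*

Indeed, the range of a nonatomic $\mathbb R^N$-valued measure is convex. Apply this on $\Omega$ with the fraction $\theta$, and then on $\Omega\setminus E^+$ with the fraction $\theta/(1-\theta)$.

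**Lemma 2.4.** *Let $H_1\subset H_2\subset\cdots$ be finite-dimensional subspaces that contain $u$ and have dense union. Put $P_n=P_{H_n}$.*

(i) *If $F:H\to H$ is continuous and monotone, then $T_n=P_nF|_{H_n}$ is a consistent discretization of $F$.*

(ii) *If $f$ is closed and convex, $f|_{H_1}$ is proper, and $f(P_nx)\to f(x)$ whenever $f(x)<\infty$, then $T_n=\partial(f|_{H_n})$ is a consistent discretization of $\partial f$.*

*Proof.* The operators $T_n$ are maximal monotone [1]. For (i), use $(P_nx,P_nF(P_nx))$. For (ii), let $v\in\partial f(x)$ and let $x_n$ minimize $\psi=f+\frac12\|\cdot-x-v\|^2$ on $H_n$. Since $x$ minimizes $\psi$ on $H$,
$$\tfrac12\|x_n-x\|^2\le\psi(x_n)-\psi(x)\le\psi(P_nx)-\psi(x)\to0.$$
Moreover, $v_n=P_n(x+v)-x_n$ belongs to $T_n(x_n)$ and tends to $v$. ∎

**Lemma 2.5.** *Let $T_n$ be a consistent discretization of $T$. If $(x_n,v_n)\in G(T_n)$, $v_n\to0$, and $\limsup\|x_n-u\|^2\le\rho$, then $x_n\to z$.*

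*Proof.* Let $\bar x$ be a weak cluster point of $\{x_n\}$. For $(y,w)\in G(T)$, take $(y_n,w_n)\in G(T_n)$ tending to $(y,w)$. From $\langle x_n-y_n,v_n-w_n\rangle\ge0$ we get $\langle\bar x-y,-w\rangle\ge0$, so $0\in T(\bar x)$ by maximality. Since $\|\bar x-u\|^2\le\rho$, we have $\bar x=z$. Thus $x_n\rightharpoonup z$, and the bound on the norms gives strong convergence. ∎

The next lemma adapts the classical argument behind Kirszbraun's theorem [15].

**Lemma 2.6.** *Let $x^0,\dots,x^N\in H$ and $t_0,\dots,t_N\in\mathbb R$ satisfy $\|x^i-x^j\|^2\le|t_i-t_j|$, and let $J=[a,b]$. The unique minimizer $c$ of*
$$x\mapsto\max_k\{\|x-x^k\|^2-\operatorname{dist}(t_k,J)\}$$
*is a convex combination of the $x^k$ and satisfies*
$$\|c-x^k\|^2\le\tfrac14|J|+\operatorname{dist}(t_k,J),\qquad 0\le k\le N.\tag{2.1}$$

*Proof.* The function is continuous and strongly convex. Its optimality condition gives $c=\sum\pi_kx^k$ for a probability vector $\pi$ supported on the active indices. Put $\Phi(t)=\sum_{t_k\le t}\pi_k$. The minimum value equals
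$$\frac12\sum_{i,j}\pi_i\pi_j\|x^i-x^j\|^2-\sum_k\pi_k\operatorname{dist}(t_k,J)\le\int_{\mathbb R}\Phi(1-\Phi)-\int_{-\infty}^a\Phi-\int_b^\infty(1-\Phi).$$
The right-hand side is at most $\int_a^b\Phi(1-\Phi)\le|J|/4$. ∎

## 3. The Algorithm and Convergence Analysis

Fix a consistent discretization, a tolerance $\nu\in[0,1)$, and a sequence $\{\beta_k\}$, independent of $n$, with $\inf_k\beta_k>0$. The index $n$ is omitted from the iterates when no confusion can arise.

**Algorithm 3.1** (on level $n$). Take integers $N_n,m_n\ge1$. Set $u^0=u$ and $C_0=H_n$.

*Prediction.* For $k=0,\dots,N_n-1$, find $\tilde u^k,e^k\in H_n$ with
$$u^k+e^k\in\tilde u^k+\beta_kT_n(\tilde u^k),\qquad\|e^k\|\le\nu\|u^k-\tilde u^k\|.\tag{3.1}$$

*Correction.* With $d^k=u^k-\tilde u^k+e^k$, set
$$C_{k+1}=\Big\{x\in C_k:\langle x-\tilde u^k,d^k\rangle\le\tfrac12\langle u^k-\tilde u^k,d^k\rangle\Big\},\qquad u^{k+1}=P_{C_{k+1}}(u).\tag{3.2}$$
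If $C_{k+1}$ is empty, stop iterating and put $u^j=u^k$, $C_j=\emptyset$ for all $j>k$.

*Output.* Put $t_k=\|u^k-u\|^2$. Choose a compact interval $I_n$, possibly depending on the iterates, and divide it into $m_n$ intervals of equal length. For each such interval $J$, compute
$$c_J=\operatorname*{argmin}_{x\in H_n}\ \max_{0\le k\le N_n}\{\|x-u^k\|^2-\operatorname{dist}(t_k,J)\}.\tag{3.3}$$
Return the set $S_n$ of these points.

**Remark 3.2.** The criterion in (3.1) is the relative criterion of [8], without summability of the errors. When $d^k\ne0$, the new constraint in (3.2) says that $x$ is at least as close to the point $u^k-\alpha_kd^k$ of (1.3) as to $u^k$. Thus (3.1)–(3.2) is a shrinking projection scheme in the sense of [16], related to [6]. The factor $\frac12$ leaves room for approximate zeros of $T_n$, and we do not assume that $T_n$ has an exact zero. The new ingredient is the output step.

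We begin the analysis with three lemmas. Write $\Delta_k=\|u^k-\tilde u^k\|$ and $\bar\beta_N=\max_{k<N}\beta_k$. By (3.1),
$$\langle u^k-\tilde u^k,d^k\rangle\ge(1-\nu)\Delta_k^2,\qquad\|d^k\|\le(1+\nu)\Delta_k.\tag{3.4}$$

**Lemma 3.3.** *For $i\le j$,*
$$\|u^j-u^i\|^2\le t_j-t_i.\tag{3.5}$$
*If $C_{k+1}\ne\emptyset$, then $\Delta_k\le\kappa_\nu\|u^{k+1}-u^k\|$, where $\kappa_\nu=2(1+\nu)/(1-\nu)$.*

*Proof.* As long as $C_i\neq\emptyset$, the projection inequality gives
$$\|x-u^i\|^2+t_i\le\|x-u\|^2,\qquad x\in C_i.\tag{3.6}$$
Taking $x=u^j$ proves (3.5), which persists after a stop. By (3.2), $\langle u^k-u^{k+1},d^k\rangle\ge\frac12\langle u^k-\tilde u^k,d^k\rangle$. The second assertion now follows from (3.4). ∎

**Lemma 3.4.** *Let $(p,w)\in G(T_n)$ and $1\le N\le N_n$. Put $D=\|p-u\|$ and $\omega=2\bar\beta_N\|w\|/(1-\nu)$. There is an index $k<N$, at which (3.1) was solved, such that*
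$$\|u^k-u\|\le D,\qquad\Delta_k\le\max\Big\{\frac{\kappa_\nu D}{\sqrt N},\ \omega+\sqrt{\omega D}\Big\}.\tag{3.7}$$

*Proof.* If $p\in C_N$, then $\sum_{k<N}\|u^{k+1}-u^k\|^2\le t_N\le D^2$, and Lemma 3.3 gives the result.

Otherwise, $p\in C_k\setminus C_{k+1}$ for some $k<N$. By (3.6), both $\|u^k-u\|$ and $\|p-u^k\|$ are at most $D$. Since $d^k/\beta_k\in T_n(\tilde u^k)$, monotonicity yields
$$\frac{1-\nu}2\Delta_k^2<\langle p-\tilde u^k,d^k\rangle\le\beta_k\langle p-\tilde u^k,w\rangle\le\bar\beta_N\|w\|(D+\Delta_k).$$
Hence $\Delta_k^2\le\omega(D+\Delta_k)$, which implies $\Delta_k\le\omega+\sqrt{\omega D}$. ∎

**Lemma 3.5.** *If $N_n\to\infty$, there are indices $k_n<N_n$ such that $u_n^{k_n}\to z$.*

*Proof.* Take $(p_n,w_n)\in G(T_n)$ tending to $(z,0)$. Choose $N_n'\le N_n$ tending to infinity so slowly that $\bar\beta_{N_n'}\|w_n\|\to0$. Lemma 3.4 gives $k_n<N_n'$ with
$$\Delta_{k_n}\to0,\qquad\limsup\|u_n^{k_n}-u\|^2\le\rho.$$
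By (3.4), $d_n^{k_n}/\beta_{k_n}\to0$. Lemma 2.5 shows that $\tilde u_n^{k_n}\to z$, and so $u_n^{k_n}\to z$. ∎

The indices $k_n$ depend on the unknown discretization error. The output step makes it unnecessary to find them.

**Theorem 3.6.** *Suppose that $N_n\to\infty$ and $\operatorname{dist}(\rho,I_n)\to0$. Then Algorithm 3.1 satisfies*
$$\limsup_{n\to\infty}\operatorname{dist}(z,S_n)\le\frac12\limsup_{n\to\infty}\sqrt{\frac{|I_n|}{m_n}}.\tag{3.8}$$

*Proof.* Let $k_n$ be as in Lemma 3.5, and let $J_n$ be a subinterval of the output step nearest to $\rho$. Since $t_{k_n}\to\rho$, we have $\operatorname{dist}(t_{k_n},J_n)\to0$. By (3.5), Lemma 2.6 applies to the iterates, and
$$\|c_{J_n}-z\|\le\|u_n^{k_n}-z\|+\Big(\frac{|I_n|}{4m_n}+\operatorname{dist}(t_{k_n},J_n)\Big)^{1/2}.$$
Letting $n\to\infty$ proves (3.8). ∎

**Corollary 3.7.** *Let $N_n\to\infty$.*

(i) *If $r^2\le\rho\le R^2$, the choice $I_n=[r^2,R^2]$, $m_n=m$ has limiting error at most $\frac12\sqrt{(R^2-r^2)/m}$.*

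(ii) *If numbers $\hat\rho_n\to\rho$ are available, the choice $I_n=\{\hat\rho_n\}$, $m_n=1$ converges strongly to $z$.*

(iii) *If $m_n\to\infty$, however slowly, the choice $I_n=[0,\sqrt{m_n}]$ gives $\operatorname{dist}(z,S_n)\to0$ without any knowledge of $\rho$.*

Conversely to (ii), any sequence converging to $z$ yields a sequence converging to $\rho$. So, given a consistent discretization, computing $z$ and computing $\rho$ are equivalent tasks.

The same number decides whether the iterates themselves converge independently of the mesh. The following result is a nonlinear counterpart of the norm criterion for linear projection methods in [17, Section 3.3].

**Theorem 3.8.** *Suppose that each $T_n$ has a zero, put $\rho_n=\operatorname{dist}(u,T_n^{-1}0)^2$, and let (3.1)–(3.2) run indefinitely on each level. For every sequence $N_n\to\infty$,*
$$\rho\le\liminf\|u_n^{N_n}-u\|^2,\qquad\|u_n^{N_n}-u\|^2\le\rho_n,\qquad\limsup\|u_n^{N_n}-z\|^2\le\limsup\rho_n-\rho.\tag{3.9}$$
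*Moreover, $u_n^{N_n}\to z$ for every sequence $N_n\to\infty$ if and only if $\rho_n\to\rho$.*

*Proof.* By monotonicity, $T_n^{-1}0\subset C_k$ for all $k$, so $t_k\le\rho_n$. With $k_n$ from Lemma 3.5, inequality (3.5) gives
$$\|u_n^{N_n}-u_n^{k_n}\|^2\le t_{N_n}-t_{k_n}\le\rho_n-t_{k_n}.$$
This proves (3.9) and the sufficiency of $\rho_n\to\rho$.

For necessity, fix $n$ and regard $T_n$ as its own discretization in $H_n$. By what was just proved, $u_n^k\to z_n:=P_{T_n^{-1}0}(u)$ as $k\to\infty$. Choose $N_n\ge n$ with $\|u_n^{N_n}-z_n\|\le1/n$. If $u_n^{N_n}\to z$, then $z_n\to z$, and hence $\rho_n\to\rho$. ∎

**Remark 3.9.** A known order of consistency also restores convergence. Suppose that there are $(p_n,w_n)\in G(T_n)$ with $p_n\to z$ and $\|w_n\|=O(h_n)$, where $h_n\to0$ is known. Choose $N_n\to\infty$ with $\bar\beta_{N_n}h_n\to0$, and return the first iterate for which
$$\Delta_k\le N_n^{-1/4}+(\bar\beta_{N_n}h_n)^{1/4}.$$
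For large $n$, the index of Lemma 3.4 passes this test. The returned iterate therefore satisfies $\|u^k-u\|\le\|p_n-u\|$, and it converges to $z$ by Lemma 2.5. The lower bounds below concern problems for which no such order is known.

## 4. Applications

We now show that Algorithm 3.1 is optimal for two classes of problems. In this section, $H$ is infinite dimensional and $u=0$.

First, consider an equation $F(x)=0$, where $F:H\to H$ is continuous and monotone. Its data on $V$ are the entire Galerkin map $P_VF|_V$. For $F(x)=Ax-b$, these are the stiffness matrix and the load vector.

**Lemma 4.1.** *Let $0<\rho_0<\dots<\rho_m$, and let $\sigma_0,\dots,\sigma_m>0$ satisfy $\sigma_i+\sigma_j\le\sqrt{\rho_j-\rho_i}$ for $i<j$. For every method with $m$ outputs and every $\varepsilon>0$, there are an index $j$ and a solvable equation $Ax=b$, with $A$ positive definite, whose solution satisfies*
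$$\big|\|z\|-\sqrt{\rho_j}\big|\le\varepsilon,\qquad\limsup_n\operatorname{dist}(z,S_n)\ge\sigma_j-\varepsilon.$$

*Proof.* Choose orthonormal vectors $\xi_0$ and $\xi_{ik}$ ($1\le i\le m$, $k\ge1$) whose orthogonal complement $Y$ is an orthogonal sum of infinite-dimensional subspaces $Y_{ik}$. Put $a_i=\sqrt{\rho_i-\rho_{i-1}}$, and choose $\delta_{ik}\in(0,1)$ with $\sum a_i^2\delta_{ik}^2\le\varepsilon^2$.

Let $y=(y_{ik})$ be a family of vectors $y_{ik}\in Y_{ik}$, each of norm $0$ or $1$. Put $q_{ik}=\xi_{ik}+y_{ik}/\delta_{ik}$ and
$$F_y(x)=P_Yx+(\langle x,\xi_0\rangle-\sqrt{\rho_0})\xi_0+\sum_{i,k}\delta_{ik}^4(\langle x,q_{ik}\rangle-a_i)q_{ik}-\sum_{i,k}a_i\delta_{ik}y_{ik}.\tag{4.1}$$
The $q_{ik}$ are orthogonal and $\delta_{ik}^4\|q_{ik}\|^2\le2\delta_{ik}^2$. Hence $F_y(x)=Ax-b$ with $b\in H$ and $A$ bounded and self-adjoint. Also $\langle Ax,x\rangle\ge0$, and equality forces $P_Yx=0$ and $x\perp\xi_0,\xi_{ik}$. Thus $A$ is positive definite.

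If only finitely many $y_{ik}$ vanish, substitution shows that the zero of $F_y$ is
$$z=\sqrt{\rho_0}\,\xi_0+\sum_{y_{ik}=0}a_i\xi_{ik}+\sum_{i,k}a_i\delta_{ik}y_{ik}.\tag{4.2}$$
The data on $V$ depend on $y$ only through the projections $P_Vy_{ik}$. So a unit vector $y_{ik}\perp V$ removes the term $a_i\xi_{ik}$ from the solution without changing these data.

We construct $y$ while running the method. Initially, all $y_{ik}$ are zero, and $m$ counters are set to $k_1=\dots=k_m=1$. At stage $n$, give the method the data of the current $F_y$ on $V_n$, receive $S_n$, and form
$$z_j^n=\sqrt{\rho_0}\,\xi_0+\sum_{i\le j}a_i\xi_{ik_i},\qquad0\le j\le m.$$
Since $\|z_j^n-z_i^n\|^2=|\rho_j-\rho_i|$, the $m+1$ open balls with centers $z_j^n$ and radii $\sigma_j$ are disjoint. Hence, for some $j_n$,
$$\operatorname{dist}(z_{j_n}^n,S_n)\ge\sigma_{j_n}.\tag{4.3}$$
Reset $k_i$ to $n+1$ for each $i>j_n$. Then, for each pair $(i,k)$ with $k\le n$, $k\ne k_i$, and $y_{ik}=0$, replace $y_{ik}$ by a unit vector of $Y_{ik}$ orthogonal to $V_1+\dots+V_n$.

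Each $y_{ik}$ changes at most once, so there is a limiting family $y$. No change affects the data already given. The method therefore produces the same sets $S_n$ when it is run on the limiting $F_y$.

Let $j=\liminf j_n$. The counters with $i\le j$ are eventually constant, and those with $i>j$ tend to infinity. Thus $z_j^n$ is eventually a fixed vector $z^*$, with $\|z^*\|^2=\rho_j$. The vanishing members of the limiting family are exactly the $y_{ik_i}$ with $i\le j$ and $k_i$ at its final value. By (4.2), $\|z-z^*\|\le\varepsilon$. Since $j_n=j$ infinitely often, (4.3) completes the proof. ∎

**Theorem 4.2.** *Let $m\ge1$.*

(i) *Let $0\le r\le R<\infty$. For the class of continuous monotone equations whose solution of least norm satisfies $r\le\|z\|\le R$, the optimal limiting error with $m$ outputs is*
$$\frac12\sqrt{\frac{R^2-r^2}{m}}.\tag{4.4}$$
*It is attained by Algorithm 3.1. The value is the same for the subclass of positive definite linear equations.*

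(ii) *For every method with $m$ outputs and every $\theta<1$, there is a positive definite linear equation with solution $z\ne0$ on which the limiting error is at least $\theta\|z\|$.*

*Proof.* The upper bound in (i) follows from Lemma 2.4(i) and Corollary 3.7(i). For the lower bound, we may assume that $r<R$. Take $r<r'<R'<R$ and apply Lemma 4.1 with
$$\rho_j=r'^2+\frac jm(R'^2-r'^2),\qquad\sigma_j=\frac12\sqrt{\frac{R'^2-r'^2}m},\qquad\varepsilon<\min\{r'-r,R-R'\}.$$
Then let $r'\to r$ and $R'\to R$.

For (ii), take $\max\{\theta,0\}<\theta'<1$ and $L>1$ so large that $\theta'(1+L^{-1})\le\sqrt{1-L^{-2}}$. Apply Lemma 4.1 with $\rho_j=L^{2j}$ and $\sigma_j=\theta'L^j$. The ratio of the limiting error to $\|z\|$ is at least $(\theta'-\varepsilon)/(1+\varepsilon)$, which exceeds $\theta$ for small $\varepsilon$. ∎

**Remark 4.3.** Every deterministic Galerkin implementation of the algorithms in [6–8] is a method with one output, whatever its rules for refinement, parameters, and stopping. By (ii), none of them converges strongly on all solvable positive definite linear equations. These equations have unique solutions, so accepting any solution in place of the nearest one does not help.

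In Theorem 4.2, part of the operator is hidden from the method. We now turn to a problem whose operator is completely known. Let $\Omega\subset\mathbb R^q$ be a bounded open set of measure one and let $H=L^2(\Omega)$. Let $K$ be compact and positive definite. Let $g$ be convex and Lipschitz on $[-1,1]$ and equal to $+\infty$ elsewhere. For a *load* $b\in H$, consider
$$\min_{x\in H}\ f_b(x)=\frac12\langle Kx,x\rangle+\int_\Omega g(x(s))\,ds-\langle b,x\rangle.\tag{4.5}$$
A method knows $K$ and $g$, and the data on $V$ are $P_Vb$.

Problem (4.5) has a unique solution. The set
$$\Gamma=\{(x,w)\in H\times H:w(s)\in\partial g(x(s))\text{ a.e.}\}$$
is closed, and $x$ solves (4.5) if and only if $(x,b-Kx)\in\Gamma$; see [1]. We call $Kx+w$ the load of $(x,w)\in\Gamma$.

Let $\ell$ be the greatest length of an interval on which $g$ is affine. Thus $\ell=0$ exactly when $g$ is strictly convex. If $\ell>0$, write such an interval as $[\mu-h,\mu+h]$, with $h=\ell/2$. Subtracting its slope from $b$, and the corresponding linear function from $g$, changes neither $f_b$ nor the information available. We may therefore assume that $g$ is constant on this interval. Numbers are identified with constant functions.

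The first lemma says that an approximate solution lies near an exact solution of a problem with prescribed data. It is essential that $\delta$ does not depend on $V$.

**Lemma 4.4.** *Let $(x,w)\in\Gamma$ have load $b$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. For every $b'$ with $\|b'-b\|\le\delta$ and every finite-dimensional $V\subset H$, there is $(x'',w'')\in\Gamma$ such that*
$$\|x''-x\|+\|w''-w\|\le\varepsilon,\qquad P_V(Kx''+w'')=P_Vb'.\tag{4.6}$$

*Proof.* Let $L$ be a Lipschitz constant of $g$ on $[-1,1]$. Then $[L,\infty)\subset\partial g(1)$ and $(-\infty,-L]\subset\partial g(-1)$. Fix $\delta\in(0,\frac12)$, and put
$$v=P_V(b'-b+2\delta b)=v^+-v^-,$$
where $v^\pm$ are the positive and negative parts. Apply Lemma 2.3 with $\theta=\delta$ to the functions
$$1,\quad w^2,\quad(v^\pm)^2,\quad\xi,\quad w\xi,\quad v^\pm\xi,\quad K\xi,\quad xK\xi,$$
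where $\xi$ runs through a basis of $V$. Define
$$(x'',w'')=\begin{cases}(1,\ L+v^+/\delta)&\text{on }E^+,\\(-1,\ -L-v^-/\delta)&\text{on }E^-,\\(x,w)&\text{elsewhere.}\end{cases}$$
Then $(x'',w'')\in\Gamma$. For $\xi\in V$, the choice of $E^\pm$ gives
$$\langle x''-x,K\xi\rangle=-2\delta\langle Kx,\xi\rangle,\qquad\langle w''-w,\xi\rangle=\langle v,\xi\rangle-2\delta\langle w,\xi\rangle.$$
Adding these equalities, we get $P_V(Kx''+w'')=(1-2\delta)P_Vb+v=P_Vb'$. Finally,
$$\|x''-x\|\le2\sqrt{2\delta},\qquad\|w''-w\|\le\sqrt{2\delta}\,(L+\|w\|)+\frac{\|v\|}{\sqrt\delta},\qquad\|v\|\le\delta(1+2\|b\|).$$
So (4.6) holds for small $\delta$, independently of $V$ and $b'$. ∎

The second lemma moves the solution substantially while barely changing the load.

**Lemma 4.5.** *Suppose that $\ell>0$. Let $(x,w)\in\Gamma$, let $\Omega'\subset\Omega$ be measurable, let $V$ be finite dimensional, and let $\delta>0$. There is $\varphi\in H$ such that*
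$$|\varphi|=(h-|x-\mu|)^+\mathbf 1_{\Omega'},\qquad(x+\varphi,w)\in\Gamma,\qquad P_VK\varphi=0,\qquad\|K\varphi\|<\delta.\tag{4.7}$$

*Proof.* Since $K$ is compact, there is a finite-dimensional $M\supset KV$ with $\|K(I-P_M)\|<\delta$. Put $\psi=(h-|x-\mu|)^+\mathbf 1_{\Omega'}$. Apply Lemma 2.3 with $\theta=\frac12$ to the function $1$ and the products $\psi\xi$, where $\xi$ runs through a basis of $M$.

The function $\varphi=\psi(\mathbf 1_{E^+}-\mathbf 1_{E^-})$ satisfies $|\varphi|=\psi\le1$ and $\varphi\perp M$. This gives the last two assertions. Where $\psi>0$, the value $x(s)$ is interior to $[\mu-h,\mu+h]$, so $w(s)=0$. There $x(s)+\varphi(s)$ stays in this interval, on which $0\in\partial g$. Hence $(x+\varphi,w)\in\Gamma$. ∎

**Theorem 4.6.** *For the class of problems (4.5) with $b\in L^2(\Omega)$, the optimal limiting error with $m$ outputs is*
$$\frac{\ell}{4\sqrt m}.\tag{4.8}$$
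*It is attained by Algorithm 3.1 with piecewise constant functions. In particular, some method with one output converges strongly for every $b$ if and only if $g$ is strictly convex. If $\ell>0$, the value (4.8) is unchanged when $b$ is restricted to any open ball $\mathcal B$ centered at $K\mu$, in the normalization above.*

*Proof.* The proof has three steps. The second uses Baire category, a tool familiar from the theory of regularizability [18].

*Claim 1. The value (4.8) is attained.*

Let $H_n$ consist of the piecewise constant functions on nested finite partitions of $\Omega$ whose diameters tend to zero. Averaging preserves the bound $|x|\le1$, and $g$ is Lipschitz. So Lemma 2.4(ii) applies. The operator $T_n=\partial(f_b|_{H_n})$ depends on $b$ only through $P_nb$.

Let $z_n$ minimize $f_b$ on $H_n$. Put $w=b-Kz$ and
$$\gamma(s,t)=g(t)-g(z(s))-w(s)(t-z(s))\ge0.$$
Then
$$\frac12\langle K(z_n-z),z_n-z\rangle+\int_\Omega\gamma(s,z_n(s))\,ds=f_b(z_n)-f_b(z)\le f_b(P_nz)-f_b(z)\to0.\tag{4.9}$$
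Since $\{z_n\}$ is bounded and $K$ is positive definite, $z_n\rightharpoonup z$.

For almost every $s$, the zeros of $\gamma(s,\cdot)$ form an interval on which $g$ is affine. Its length is at most $\ell$. Its midpoint $c(s)$ is a nondecreasing function of $w(s)$ and hence is measurable. By (4.9), every subsequence has a further subsequence along which $\gamma(s,z_n(s))\to0$ a.e. Along it, $\limsup|z_n(s)-c(s)|\le\ell/2$ a.e. As all these functions are bounded, Fatou's lemma gives $\limsup\|z_n-c\|^2\le\ell^2/4$. Therefore
$$\limsup(\|z_n\|^2-\|z\|^2)=\limsup\big(\|z_n-c\|^2-\|z-c\|^2+2\langle z_n-z,c\rangle\big)\le\frac{\ell^2}4.\tag{4.10}$$

Run Algorithm 3.1 with $N_n=n$, $m_n=m$, and
$$I_n=\big[\,\|u_n^n\|^2-\ell^2/4,\ \|u_n^n\|^2\,\big].$$
By (3.9) and (4.10), $\operatorname{dist}(\rho,I_n)\to0$. Theorem 3.6 now bounds the limiting error by (4.8).

For the lower bound, assume that $\ell>0$. Fix a method whose limiting error is at most $\sigma$ for every $b\in\mathcal B$, and fix $\varepsilon>0$. Denote its choices on the load $b$ by $V_n(b)$ and $S_n(b)$, and put $W_n(b)=V_1(b)+\dots+V_n(b)$, with $W_0(b)=\{0\}$.

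Write $b'\sim_nb$ if $b'-b\perp W_n(b)$. By induction, the method then behaves identically on $b$ and $b'$ during the first $n$ stages. Thus $\sim_n$ is an equivalence relation with norm closed classes. Define
$$\tau(b,b')=\inf\{2^{-n}:n\ge0,\ b\sim_nb'\}.$$
From now on, loads carry the metric $\|b-b'\|+\tau(b,b')$, and $\Gamma$ carries the metric
$$\|x-x'\|+\|w-w'\|+\tau(Kx+w,Kx'+w').$$
The load depends continuously on $(x,w)$, and each $S_n$ is locally constant.

The space $\Gamma$ is complete. Indeed, a Cauchy sequence has a norm limit in $\Gamma$. For each $n$, its loads eventually stay in one closed class of $\sim_n$, which then contains the load of the limit.

*Claim 2. Let $U\subset\Gamma$ be nonempty and open, with all its loads in $\mathcal B$. There are $(x,w)\in U$, an open neighborhood $\mathcal N$ of its load $b$, and an integer $N$ such that*
$$\operatorname{dist}(x,S_n(b'))\le\sigma+2\varepsilon\qquad\text{for all }b'\in\mathcal N,\ n\ge N.\tag{4.11}$$

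The closed sets
$$\Gamma_k=\{(x,w)\in\Gamma:\operatorname{dist}(x,S_n(Kx+w))\le\sigma+\varepsilon\text{ for all }n\ge k\}$$
cover $U$. By Baire's theorem, some $\Gamma_k$ has an interior point $(x,w)\in U$; let $b$ be its load. Hence there are $\varepsilon'\in(0,\varepsilon]$ and $N\ge k$ such that $\Gamma_k$ contains every $(x'',w'')\in\Gamma$ with
$$\|x''-x\|+\|w''-w\|\le\varepsilon',\qquad Kx''+w''\sim_Nb.$$

Take $\delta$ from Lemma 4.4 for $\varepsilon'$, and put
$$\mathcal N=\{b':\|b'-b\|<\delta,\ b'\sim_Nb\}.$$
Let $b'\in\mathcal N$ and $n\ge N$. Lemma 4.4, with $V=W_n(b')$, gives a pair $(x'',w'')$ whose load $b''$ satisfies $b''\sim_nb'$. Then $b''\sim_Nb$, so $(x'',w'')\in\Gamma_k$. Since $S_n(b'')=S_n(b')$ and $\|x''-x\|\le\varepsilon$, we obtain (4.11).

Thus the method must keep an output near $x$ for all nearby loads, even when their solutions are far from $x$.

*Claim 3. We have $\sigma\ge\ell/(4\sqrt m)$.*

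Partition $\Omega$ into sets $\Omega_1,\dots,\Omega_m$ of measure $1/m$. We construct pairs $(x_j,w_j)\in\Gamma$ with loads $b_j$, and open sets $\mathcal B\supset\mathcal N_0\supset\dots\supset\mathcal N_m$ with $b_j\in\mathcal N_j$. For each $j$, (4.11) will hold for $x_j$ and $\mathcal N_j$, with some $N$.

Since $(\mu,0)\in\Gamma$ has load $K\mu\in\mathcal B$, Claim 2 provides $(x_0,w_0)$ and $\mathcal N_0\subset\mathcal B$ with $\|x_0-\mu\|<\varepsilon$.

Suppose that step $j-1$ is complete. For some $N$ and $\delta$, the set $\mathcal N_{j-1}$ contains all $b'\sim_Nb_{j-1}$ with $\|b'-b_{j-1}\|<\delta$. Apply Lemma 4.5 to $(x_{j-1},w_{j-1})$ with $\Omega'=\Omega_j$ and $V=W_N(b_{j-1})$, and call the result $\varphi_j$. The load of $(x_{j-1}+\varphi_j,w_{j-1})$ lies in $\mathcal N_{j-1}$. Hence the open set
$$U=\{(x,w)\in\Gamma:\|x-x_{j-1}-\varphi_j\|<\varepsilon,\ Kx+w\in\mathcal N_{j-1}\}$$
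is nonempty. Claim 2 gives $(x_j,w_j)\in U$ and a neighborhood of its load. Intersect this neighborhood with $\mathcal N_{j-1}$ to get $\mathcal N_j$.

The functions $\varphi_1,\dots,\varphi_{j-1}$ vanish on $\Omega_j$, so $\|(x_{j-1}-\mu)\mathbf 1_{\Omega_j}\|\le m\varepsilon$. By (4.7), $\|\varphi_j\|\ge h/\sqrt m-m\varepsilon$. Since the $\varphi_j$ have disjoint supports, for $i<j$ we get
$$\|x_j-x_i\|\ge\|\varphi_{i+1}+\dots+\varphi_j\|-m\varepsilon\ge\frac h{\sqrt m}-2m\varepsilon.$$

The load $b_m$ lies in every $\mathcal N_j$. For large $n$, all $m+1$ points $x_j$ are therefore within $\sigma+2\varepsilon$ of $S_n(b_m)$, which has at most $m$ elements. Two of them are that close to the same element, and so
$$2\sigma+4\varepsilon\ge\frac h{\sqrt m}-2m\varepsilon.$$
Letting $\varepsilon\to0$ gives $\sigma\ge h/(2\sqrt m)=\ell/(4\sqrt m)$. ∎

## 5. Examples

The optimal errors are explicit, so we illustrate them by exact values rather than numerical experiments.

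**Example 5.1.** Let $Sx\in H_0^1(\Omega)$ solve $-\Delta(Sx)=x$, and take $K=S^*S$. This operator is compact and positive definite. Problem (4.5) becomes the elliptic control problem
$$\min_{|x|\le1}\ \frac12\|Sx\|^2+\int_\Omega g(x)-\langle b,x\rangle.$$
Table 1 gives the values from Theorem 4.6 for several control costs, with $\alpha,\eta>0$.

**Table 1.** Optimal limiting error in $L^2$.

| Control cost on $[-1,1]$ | $\ell$ | One output | $m$ outputs |
|---|---|---|---|
| $0$ | $2$ | $1/2$ | $1/(2\sqrt m)$ |
| $\alpha\lvert t\rvert$ | $1$ | $1/4$ | $1/(4\sqrt m)$ |
| $p$ affine pieces of equal length and increasing slopes | $2/p$ | $1/(2p)$ | $1/(2p\sqrt m)$ |
| $\alpha\lvert t\rvert+\eta t^2$ | $0$ | $0$ | $0$ |

In every row, the discrete solutions converge weakly by (4.9). A positive entry therefore measures the gap between weak and strong convergence that no deterministic processing of the moments can close.

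**Example 5.2.** Remove the box from the first row and suppose that $Kz=b$ is solvable. Since $\langle z,K\xi\rangle=\langle b,\xi\rangle$ for $\xi\in H_n$, the data $P_nb$ determine $P_{KH_n}z$. These projections converge to $z$ because $K$ has dense range. This is the classical dual least squares method [17]. Thus the linear problem with known $K$ has optimal limiting error zero, and adding the constraint $|x|\le1$ raises the value for one output to $1/2$.

## 6. Conclusion

Strong convergence in a Hilbert space does not by itself make an algorithm robust under discretization. For any consistent discretization, the missing information is one number, the distance from the anchor to the solution set. Algorithm 3.1 converts an interval for this number into an error bound. That bound is optimal among deterministic methods for monotone equations and for the control problems (4.5). The lower bounds are worst-case statements for problems without a known order of consistency. Whether randomly chosen subspaces can improve on them is left open.
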